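# A SHORT CONVERGENCE PROOF FOR THE METHOD COMBINING BROADCAST AND INCREMENTAL DISTRIBUTED OPTIMIZATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka and Hishinuma proved strong convergence of a distributed algorithm for minimizing a finite sum of strongly convex functions with Lipschitz gradients over the nonempty common fixed point set of finitely many firmly nonexpansive mappings in a Hilbert space. This paper gives a short, self-contained proof of their theorem. One inequality, summed over the network, controls each iteration by a quadratically penalized objective value. The classical argument for penalty methods then shows that the limit inferior of these values is at least the optimal value. The proof needs no preliminary bound on the iterates, no asymptotic regularity, and no case distinction. It requires only that the positive step sizes tend to zero and have a divergent sum, so one of the three original step-size conditions can be dropped. It also allows the processing order to change at every iteration, a case that the original paper left open.

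**Key words.** broadcast optimization algorithm, firmly nonexpansive mapping, incremental gradient method, quadratic penalty, strong convergence

**AMS subject classifications.** 47H09, 65K05, 90C25

## 1. Introduction.

This paper concerns a network in which an operator, numbered $0$, and users $1,\ldots,I$ cooperate to solve the following problem in a real Hilbert space $H$:

$$\text{Minimize } \sum_{i=0}^{I} f^{(i)}(x) \text{ subject to } x \in \bigcap_{i=0}^{I} \mathrm{Fix}\big(T^{(i)}\big). \tag{1.1}$$

Participant $i$ privately holds a strongly convex function $f^{(i)}$ with a Lipschitz gradient and a firmly nonexpansive mapping $T^{(i)}$. The constraint set is assumed to be nonempty.

In the algorithm of Iiduka and Hishinuma [9], the operator broadcasts the current point to several subnetworks. Within each subnetwork the point passes from user to user, and user $i$ applies $T^{(i)}(\mathrm{Id}-\lambda_n\nabla f^{(i)})$ to it. The operator averages the returned points together with its own update. Thus, the local steps are of hybrid steepest descent type [13], and they are arranged as in string averaging [5]. The main theorem [9, Theorem 3.1] asserts strong convergence to the solution of (1.1) when the order within each subnetwork is fixed and $(\lambda_n)_{n\in\mathbb N}\subset(0,1)$ satisfies

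$$\text{(C1) } \lim_{n\to\infty}\lambda_n=0,\qquad \text{(C2) } \sum_{n=0}^\infty\lambda_n=\infty,\qquad \text{(C3) } \lim_{n\to\infty}\frac1{\lambda_{n+1}}\left|\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\right|=0 .$$

Two lines of earlier argument are closest to the present one.

(I) The proof in [9], the only earlier proof of this theorem known to us, first bounds the iterates and shows that $\|x_{n+1}-x_n\|/\lambda_n\to0$. It then proves in turn that the fixed point residuals vanish, that weak cluster points are optimal, that the sequence converges weakly, and that it converges strongly. Five different estimates are propagated through the subnetworks.

(II) For related algorithms, (C1) and (C2) are known to suffice. Iiduka [8, Theorem 3.2] treats a parallel subgradient method for nonsmooth functions, assuming bounded iterates. That proof has two cases, according to whether the distance to the solution is eventually monotone, and uses a lemma of Maingé [10]. Barros et al. [2, Lemma 3.1 and Theorem 3.3] treat Halpern iterations in $\mathbb R^N$ through a scalar lemma that controls oscillations of the error. Aoyama and Kimura [1] transfer convergence results from Halpern iterations to hybrid steepest descent with a single strongly monotone operator. The iterations in these three papers differ from the one in [9].

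These arguments have two sources of length.

(i) Approach (I) compares consecutive iterations. This is also why it needs (C3) and a fixed order.

(ii) Direct proofs of type (II) need a separate device for nonmonotone errors, and [8] also needs a bound on the iterates to control remainder terms.

We avoid both by evaluating each $f^{(i)}$ at the *output* of participant $i$ and retaining the squared length of that participant's step. The resulting estimate has no remainder:

$$\|x_{n+1}-x^\star\|^2\le(1-\alpha\lambda_n)\|x_n-x^\star\|^2+\frac{2\lambda_n}{S+1}\,(f^\star-F_n).$$

Here $x^\star$ is the solution, $f^\star$ is the optimal value, $\alpha>0$, and $S$ is the number of subnetworks. The number $F_n$ is an objective value plus a quadratic penalty whose weight tends to infinity. Only indices with $F_n<f^\star$ can obstruct convergence, and along such indices this very inequality forces boundedness and asymptotic feasibility.

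The ingredients are classical. The one-step estimate is a form of the basic proximal gradient inequality (see [4, Lemma 2.3]), summation along a chain is standard for incremental methods [11], and the compactness argument is the usual one for the quadratic penalty method, which goes back to Courant [6]. A penalty interpretation is also known for decentralized gradient descent [14]. Our contribution is to combine these ideas into a direct proof of [9, Theorem 3.1] that uses neither (C3) nor a fixed order.

Section 2 fixes the setting and proves two elementary facts. Section 3 states and proves the theorem. Section 4 draws consequences for processing orders and step sizes, and section 5 concludes.

## 2. Mathematical preliminaries.

### 2.1. Notation.

The inner product and norm of $H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. We write $\mathbb N:=\{0,1,\ldots\}$ and $\mathrm{Fix}(T):=\{x\in H\colon T(x)=x\}$, and $\mathrm{Id}$ is the identity.

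The set of all participants is $\mathcal J:=\{0,1,\ldots,I\}$. The users are partitioned into $S\ge1$ nonempty subnetworks $\mathcal I_1,\ldots,\mathcal I_S$. We regard the operator as one more subnetwork, $\mathcal I_0:=\{0\}$, so that it needs no separate treatment.

### 2.2. Definitions and propositions.

Let $g\colon H\to\mathbb R$ be Fréchet differentiable, and let $\alpha,L>0$. The gradient $\nabla g$ is *$\alpha$-strongly monotone* if $\langle x-y,\nabla g(x)-\nabla g(y)\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in H$. It is *$L$-Lipschitz continuous* if $\|\nabla g(x)-\nabla g(y)\|\le L\|x-y\|$ for all $x,y\in H$. The following facts are standard.

PROPOSITION 2.1. *If $\nabla g$ is $\alpha$-strongly monotone and $L$-Lipschitz continuous, then*

$$\frac\alpha2\|y-x\|^2\le g(y)-g(x)-\langle y-x,\nabla g(x)\rangle\le\frac L2\|y-x\|^2\quad(x,y\in H). \tag{2.1}$$

*In particular, $g$ is bounded below, its sublevel sets are bounded, and $g(p)\le\liminf_{n\to\infty}g(y_n)$ whenever $y_n\rightharpoonup p$.*

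*Proof.* The middle term of (2.1) equals $\int_0^1\langle y-x,\nabla g(x+t(y-x))-\nabla g(x)\rangle\,dt$, and the integrand lies between $\alpha t\|y-x\|^2$ and $Lt\|y-x\|^2$. The left inequality with $x=0$ gives the two boundedness claims. With $x=p$ and $y=y_n$, it gives the last claim. □

A mapping $T\colon H\to H$ is *firmly nonexpansive* if $\|T(x)-T(y)\|^2+\|(x-T(x))-(y-T(y))\|^2\le\|x-y\|^2$ for all $x,y\in H$. Since the two vectors on the left add up to $x-y$, this is equivalent to

$$\big\langle T(x)-T(y),\,(x-T(x))-(y-T(y))\big\rangle\ge0\quad(x,y\in H). \tag{2.2}$$

The next fact is a special case of Browder's demiclosedness principle [3, Theorem 4.17].

PROPOSITION 2.2. *If $T$ is firmly nonexpansive, $T(w_n)\rightharpoonup p$, and $w_n-T(w_n)\to0$, then $p\in\mathrm{Fix}(T)$.*

*Proof.* Take $x=w_n$ and $y=p$ in (2.2). The first factor converges weakly to $p-T(p)$, and the second converges strongly to $-(p-T(p))$. Hence, $-\|p-T(p)\|^2\ge0$. □

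### 2.3. Main problem.

The problem and its hypotheses are those of [9, Problem 2.1].

PROBLEM 2.1. *Suppose that, for every $i\in\mathcal J$,*

(A1) *$T^{(i)}\colon H\to H$ is firmly nonexpansive, and*

(A2) *$f^{(i)}\colon H\to\mathbb R$ is Fréchet differentiable with an $\alpha^{(i)}$-strongly monotone, $L^{(i)}$-Lipschitz continuous gradient.*

*Suppose also that $X:=\bigcap_{i\in\mathcal J}\mathrm{Fix}(T^{(i)})\ne\emptyset$. Minimize $f:=\sum_{i\in\mathcal J}f^{(i)}$ over $X$.*

The set $X$ is closed and convex [3, Corollary 4.15], and $f$ is continuous and strongly convex, so there is exactly one solution $x^\star$. We put

$$f^\star:=f(x^\star),\qquad \alpha:=\min_{i\in\mathcal J}\alpha^{(i)},\qquad L:=\max_{i\in\mathcal J}L^{(i)}.$$

Every $f^{(i)}$ satisfies (2.1) with these constants.

## 3. The algorithm and its convergence analysis.

We denote the input and output of participant $i$ at iteration $n$ by $u_n^{(i)}$ and $x_n^{(i)}$.

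ALGORITHM 3.1.

*Step 0.* Choose $x_0\in H$ and step sizes $(\lambda_n)_{n\in\mathbb N}$, and set $n:=0$.

*Step 1.* For each $s=0,1,\ldots,S$, arrange $\mathcal I_s$ in any order. In that order, each $i\in\mathcal I_s$ computes

$$x_n^{(i)}:=T^{(i)}\Big(u_n^{(i)}-\lambda_n\nabla f^{(i)}\big(u_n^{(i)}\big)\Big),$$

where $u_n^{(i)}:=x_n$ if $i$ comes first, and $u_n^{(i)}:=x_n^{(j)}$ if $j$ immediately precedes $i$. Let $y_n^{(s)}$ be the output of the last member of $\mathcal I_s$.

*Step 2.* Set

$$x_{n+1}:=\frac1{S+1}\sum_{s=0}^S y_n^{(s)},$$

increase $n$ by one, and return to Step 1.

When the orders do not depend on $n$, this is exactly [9, Algorithm 3.1].

ASSUMPTION 3.1. *The sequence $(\lambda_n)_{n\in\mathbb N}\subset(0,\infty)$ satisfies* (C1) *and* (C2).

The following theorem therefore contains [9, Theorem 3.1].

THEOREM 3.1. *In the setting of Problem 2.1, let Assumption 3.1 hold. Then, for every $x_0\in H$ and every choice of orders in Algorithm 3.1, we have $x_n\to x^\star$ and $x_n^{(i)}\to x^\star$ for all $i\in\mathcal J$.*

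### 3.1. Proof of Theorem 3.1.

Define the penalized objective value

$$F_n:=\sum_{i\in\mathcal J}\Big[f^{(i)}\big(x_n^{(i)}\big)+\rho_n\big\|u_n^{(i)}-x_n^{(i)}\big\|^2\Big],\qquad\text{where }\rho_n:=\frac{1}{2\lambda_n}-\frac L2. \tag{3.1}$$

By (C1), $\rho_n\to\infty$.

LEMMA 3.1. *For all $n\in\mathbb N$,*

$$\|x_{n+1}-x^\star\|^2\le(1-\alpha\lambda_n)\|x_n-x^\star\|^2+\frac{2\lambda_n}{S+1}\,(f^\star-F_n).$$

*Proof.* Fix $i\in\mathcal J$, and write $u:=u_n^{(i)}$, $v:=x_n^{(i)}$, and $g:=f^{(i)}$. Inequality (2.2) for $T^{(i)}$, at the points $u-\lambda_n\nabla g(u)$ and $x^\star$, reads

$$\langle v-x^\star,\,u-\lambda_n\nabla g(u)-v\rangle\ge0 .$$

Using this and then both sides of (2.1), we obtain

$$\begin{aligned}
\|v-x^\star\|^2-\|u-x^\star\|^2+\|u-v\|^2
&=2\langle v-x^\star,v-u\rangle\\
&\le2\lambda_n\big[\langle x^\star-u,\nabla g(u)\rangle-\langle v-u,\nabla g(u)\rangle\big]\\
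&\le2\lambda_n\Big[g(x^\star)-g(v)-\frac\alpha2\|u-x^\star\|^2+\frac L2\|u-v\|^2\Big].
\end{aligned}$$

By the definition of $\rho_n$, this is

$$\|v-x^\star\|^2-\|u-x^\star\|^2\le-\alpha\lambda_n\|u-x^\star\|^2+2\lambda_n\big[g(x^\star)-g(v)-\rho_n\|u-v\|^2\big]. \tag{3.2}$$

Sum (3.2) over $i\in\mathcal J$. The left side telescopes within each subnetwork. Of the nonpositive terms $-\alpha\lambda_n\|u-x^\star\|^2$, keep only those of the $S+1$ first members, for which $u=x_n$. This gives

$$\sum_{s=0}^S\big\|y_n^{(s)}-x^\star\big\|^2\le(S+1)(1-\alpha\lambda_n)\|x_n-x^\star\|^2+2\lambda_n(f^\star-F_n).$$

Divide by $S+1$ and use the convexity of $\|\cdot\|^2$. □

LEMMA 3.2. $\liminf_{n\to\infty}F_n\ge f^\star$.

*Proof.* Let $c\in\mathbb R$ satisfy $F_n\le c$ for infinitely many $n$. It suffices to show that $c\ge f^\star$. Throughout this proof, $n$ runs over those indices for which $F_n\le c$ and $\rho_n>0$.

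Each $f^{(i)}$ is bounded below, so each of the terms $f^{(i)}(x_n^{(i)})$ and $\rho_n\|u_n^{(i)}-x_n^{(i)}\|^2$ in (3.1) is bounded above. Since $f^{(i)}$ has bounded sublevel sets and $\rho_n\to\infty$,

$$\big(x_n^{(i)}\big)\text{ is bounded}\quad\text{and}\quad u_n^{(i)}-x_n^{(i)}\to0\qquad(i\in\mathcal J). \tag{3.3}$$

The triangle inequality along the subnetwork of $i$ gives

$$\big\|x_n^{(i)}-x_n\big\|\le\sum_{j\in\mathcal J}\big\|u_n^{(j)}-x_n^{(j)}\big\|\to0 .$$

After passing to a subsequence, we may thus assume that all the sequences $(x_n^{(i)})$ converge weakly to the same point $p$.

Fix $i\in\mathcal J$ and put $w_n:=u_n^{(i)}-\lambda_n\nabla f^{(i)}(u_n^{(i)})$, so that $T^{(i)}(w_n)=x_n^{(i)}\rightharpoonup p$. The gradients $\nabla f^{(i)}(u_n^{(i)})$ are bounded, by (3.3) and Lipschitz continuity. Hence, (3.3) and (C1) give $w_n-T^{(i)}(w_n)\to0$, and Proposition 2.2 gives $p\in\mathrm{Fix}(T^{(i)})$. Therefore, $p\in X$, and Proposition 2.1 yields

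$$f^\star\le f(p)\le\liminf_{n}\sum_{i\in\mathcal J}f^{(i)}\big(x_n^{(i)}\big)\le c .\qquad\square$$

The theorem follows by combining the two lemmas. The elementary recursion argument below is that of [12, Lemma 2.5].

*Proof of Theorem 3.1.* Let $\varepsilon>0$. By (C1) and Lemma 3.2, there is $m\in\mathbb N$ such that $\alpha\lambda_n\le1$ and $f^\star-F_n\le\alpha\varepsilon$ for all $n\ge m$. Since $2/(S+1)\le1$, Lemma 3.1 gives

$$\|x_{n+1}-x^\star\|^2-\varepsilon\le(1-\alpha\lambda_n)\big(\|x_n-x^\star\|^2-\varepsilon\big)\qquad(n\ge m).$$

By (C2), $\prod_{n\ge m}(1-\alpha\lambda_n)=0$, so $\limsup_{n\to\infty}\|x_n-x^\star\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to x^\star$.

Finally, once $\rho_n\ge0$, inequality (3.2) shows that participant $j$ increases the squared distance to $x^\star$ by at most $2\lambda_n(f^{(j)}(x^\star)-\inf_H f^{(j)})$. Hence, for every $i\in\mathcal J$,

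$$\big\|x_n^{(i)}-x^\star\big\|^2\le\|x_n-x^\star\|^2+2\lambda_n\sum_{j\in\mathcal J}\Big(f^{(j)}(x^\star)-\inf_H f^{(j)}\Big)\to0 .\qquad\square$$

## 4. Application of Theorem 3.1 to processing orders and step sizes.

### 4.1. Randomized processing orders.

Convergence with orders redrawn at each iteration is left open in [9, Remark 3.1 and section 5]. Theorem 3.1 covers every sequence of orders. Under its hypotheses, the randomized algorithm therefore converges strongly for every realization, whatever the distribution of the orders.

The partition of the users may also change with $n$. Indeed, Lemma 3.1 concerns a single iteration, and the triangle inequality in Lemma 3.2 holds for any partition. The final step uses the number of subnetworks only through $2/(S+1)\le1$.

### 4.2. Admissible step sizes.

Theorem 3.1 admits $\lambda_n:=1/(n+2)^a$ for every $a\in(0,1]$, whereas (C3) requires $a<1/2$. For step sizes in $(0,1)$, no further relaxation is possible. The examples below are adapted from Halpern's necessity argument [7].

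COROLLARY 4.1. *Let $(\lambda_n)_{n\in\mathbb N}\subset(0,1)$. Algorithm 3.1 satisfies $x_n\to x^\star$ for every instance of Problem 2.1 and every $x_0$ if and only if* (C1) *and* (C2) *hold.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, take $H=\mathbb R$ and $I=S=1$. In both of the following instances, $x^\star=0$.

First, let $T^{(0)}\equiv0$, $T^{(1)}=\mathrm{Id}$, and $f^{(0)}(x)=f^{(1)}(x)=(x-1)^2/2$. Then $2x_{n+1}-x_n=\lambda_n(1-x_n)$, so $x_n\to0$ forces (C1).

Second, let $T^{(0)}=T^{(1)}=\mathrm{Id}$, $f^{(0)}(x)=f^{(1)}(x)=x^2/2$, and $x_0=1$. Then $x_n=\prod_{k<n}(1-\lambda_k)$, so $x_n\to0$ forces (C2). □

## 5. Conclusion and future work.

The theorem of Iiduka and Hishinuma follows from one telescoped inequality and one weak compactness argument. The same proof removes (C3) and allows arbitrary changes of the processing order.

The only nonquantitative step is Lemma 3.2. Any explicit upper bound on $f^\star-F_n$ can be inserted into Lemma 3.1, so it would be natural to seek convergence rates in this way under error bounds for the mappings $T^{(i)}$.
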